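# Sort Before You Insert: Worst-Case Guarantees for a Reordered Fast Preprocessing of DiskANN

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case theory of DiskANN covers its *slow* preprocessing, which prunes every point against the whole dataset. Deployed indices use *fast* preprocessing: each new point is located by beam search, linked to a pruned set of candidates, and given reverse edges. No comparable guarantee is known for this procedure. We prove one after two changes of order: points are inserted farthest-first, and pruning scans its candidates oldest-first instead of nearest-first. The candidates are all nodes whose distance the search evaluated. For $n$ points of doubling dimension $\Delta$ and aspect ratio $\delta$, we show the following.

- For fixed $\alpha>2$ and $1<\beta<\alpha-1$, a suitable beam width $2^{O(\Delta)}$ and degree bound $2^{O(\Delta)}\log\delta$ make one pass produce a $\beta$-reachable graph, using $2^{O(\Delta)}n\log^3\delta$ distance evaluations. The value $\alpha-1$ is optimal, and neither change of order suffices alone.
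- For every $\alpha>1$, building with a larger parameter and pruning once by distance at the end recovers the top-$k$ approximation factors of slow preprocessing up to $\epsilon$, with the same degree bound. This includes the Euclidean factor $\frac{\alpha}{\alpha-1}$.

## 1. Introduction

In approximate nearest-neighbor search, we preprocess a set $P$ of $n$ points from a metric space $(X,D)$. Given a query $q\in X$, we must report $k$ points that are almost as close to $q$ as its true nearest neighbors $a_1,\dots,a_k$. Graph indices such as DiskANN (Subramanya et al., 2019) do this by running beam search on a sparse directed graph over $P$.

Indyk & Xu (2023) identified a property that makes such a search succeed on every query. A graph is *$\alpha$-reachable* if every node has, for every target, an out-neighbor that is $\alpha$ times closer to the target. Greedy search on such a graph approaches the approximation factor $\frac{\alpha+1}{\alpha-1}$. Gollapudi, Krishnaswamy, Shiragur & Wardhan (2025) extended this to beam search with $k>1$. They also improved the Euclidean factor to $\frac{\alpha}{\alpha-1}$, using the fact that DiskANN sorts candidates by distance before pruning them.

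Both papers obtain reachability from slow preprocessing, which examines all pairs of points. Large indices are built incrementally instead. Indyk & Xu found instances on which the fast construction performs badly in experiments, and recent work still describes it as having no worst-case guarantee (Zhang et al., 2026; Agrawal & Shiragur, 2026). This leaves three questions.

> 1. Can DiskANN's insertion routine, which learns about the data only through fixed-width searches of its own unfinished graph, build a reachable graph at near-linear cost?

> 2. Sorting by distance helps when each adjacency list is pruned once. Is it still the right order when lists are pruned repeatedly?

> 3. Can the factor $\frac{\alpha}{\alpha-1}$ be retained in a fast construction?

**Our Contributions** The answers are yes, no, and yes up to $\epsilon$. We keep the search, the pruning inequality, the reverse edges and the overflow rule, and change only two orders. Throughout, $H=\lfloor\log_2\delta\rfloor+1$, and Build is the one-pass construction of Section 2.1.

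> **Theorem 1.1** (Reordered fast preprocessing). *Fix $\alpha>2$ and $1<\beta<\alpha-1$. There is a constant $C=C(\alpha,\beta)$ such that the following holds for every dataset. Run Build with parameter $\alpha$, beam width $L\ge C^\Delta$ and degree bound $R\ge C^\Delta H$, inserting farthest-first and pruning oldest-first. Then the graph is $\beta$-reachable after every insertion. For the least such $L$ and $R$, Build makes $2^{O(\Delta)}nH^3$ distance evaluations.*
>
> *An approximately farthest-first order also suffices, and the index can generate one by itself within the same bound.*

> **Theorem 1.2** (Final convergence bounds). *Fix $\alpha>1$ and let $0<\epsilon\le\frac12$. Run the self-ordering construction with a suitable parameter $\alpha_0=O(1/\epsilon)$, and then prune every list once, nearest-first, with parameter $\alpha$. This takes $(1/\epsilon)^{O(\Delta)}nH^3$ distance evaluations and leaves out-degree at most $(8\alpha)^\Delta H$.*
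>
> *For every query, start node and width $L\ge k$, stop beam search after at most $k+O(\log(\delta/\epsilon))$ steps. Its $k$ best points satisfy*
> $$D(b_j,q)\le\Big(\frac{\alpha}{\alpha-1}+\epsilon\Big)D(a_j,q)\quad\text{for the }\ell_2\text{ metric},$$
> $$D(b_j,q)\le\Big(\frac{\alpha+1}{\alpha-1}+\epsilon\Big)D(a_j,q)\quad\text{for any metric}.$$

Hidden constants depend on the fixed parameters $\alpha$ and $\beta$. Section 4 shows that $\alpha-1$ cannot be improved in Theorem 1.1, and that reachability fails if either order reverts to its usual choice. If the nearest-first code cannot be changed, then for $\alpha\ge12$ a transformation of the input also yields a reachable graph (Corollary 3.9).

**Earlier work.** Near-linear constructions of other search graphs are known. Lu & Tao (2025) connect each point to nearby net points at every scale. Har-Peled, Raichel & Robson (2026) build a graph from the farthest-first order of Gonzalez (1985) and search it with their own routing rule. Both constructions rely on separate geometric data structures. We do not improve their running times, and the subgraph that certifies reachability in our proof is essentially that of Lu & Tao. Our contribution is that DiskANN's insertion routine finds this subgraph and never destroys it.

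Learning one's neighbors from a coarser point is an idea from the net-tree construction of Har-Peled & Mendel (2006). Re-pruning to a smaller parameter was studied by Zhang et al. (2026). Elliott & Clark (2024) observed experimentally that insertion order affects the recall of HNSW.

## 2. Preliminaries

**Notation.** The $n\ge2$ points of $P$ are distinct. Their smallest and largest distances are $d_{\min}$ and $d_{\max}$, and $\delta=d_{\max}/d_{\min}$. All distances within $P$ therefore fall into $H$ ranges of the form $[\rho,2\rho)$. We write $N(v)$ for the out-neighbors of $v$, and $B(p,r)$ for the closed ball.

Doubling dimension $\Delta\ge1$ means that each $P\cap B(p,2r)$ with $p\in P$ is covered by at most $2^\Delta$ balls of radius $r$ centered in $P$. Applying this $h$ times, where $2K<2^h\le4K$, gives the following fact.

**(Packing)** *For $p\in P$ and $K\ge1$, the set $P\cap B(p,K\rho)$ splits into at most $(4K)^\Delta$ parts of diameter less than $\rho$. In particular, it contains at most $(4K)^\Delta$ points with pairwise distances at least $\rho$.*

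### 2.1. DiskANN Algorithm Overview

**Algorithm 1** BeamSearch$(s,q,L)$

1. Initially only $s$ is *visited*. The *list* always consists of the $L$ visited nodes closest to $q$, or all visited nodes if there are fewer. Ties are broken by a fixed order.
2. While the list has an unexpanded node, *expand* the closest one, making its out-neighbors visited. This is one step.
3. Return the list $b_1,b_2,\dots$ in order of distance, and the visited set $\mathcal V$.

**Algorithm 2** Prune$(v,\mathcal C)$

1. Scan the candidates $x\in\mathcal C$ in a specified order.
2. Keep $x$ unless some previously kept $t$ satisfies $\alpha D(t,x)\le D(v,x)$.
3. Stop if $R$ candidates have been kept. Return the kept set.

**Algorithm 3** Build$(p_1,\dots,p_n)$

Start with the single node $p_1$. For $p=p_2,\dots,p_n$:

1. Let $\mathcal V$ be the visited set of BeamSearch$(p_1,p,L)$.
2. Set $N(p)\leftarrow\text{Prune}(p,\mathcal V)$.
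3. For each $u\in N(p)$, add $p$ to $N(u)$. If $|N(u)|>R$, set $N(u)\leftarrow\text{Prune}(u,N(u))$.

The usual scan is *nearest-first*, by increasing $D(v,x)$. The *oldest-first* scan follows the insertion order.

Build starts from a single node, as in the incremental descriptions of Singh et al. (2021) and Manohar et al. (2024). Its candidates are the visited nodes in the sense of Gollapudi et al. (2025, Algorithm 1), with the start node counted as visited. The original DiskANN pseudocode passes only the *expanded* nodes to Prune. Our upper bounds use the larger set.

### 2.2. Overview of Reachability

**Definition 2.1.** Let $0<\mu<1\le\nu$. A graph is *$(\mu,\nu)$-reachable* if for all nodes $v\ne a$ there is a *witness* $t\in N(v)$, possibly $a$ itself, with
$$D(t,a)\le\mu D(v,a),\qquad D(v,t)\le\nu D(v,a).$$

By the triangle inequality, $\beta$-reachability is the case $(1/\beta,\,1+1/\beta)$. The *sorted $\alpha$-reachable* graphs of Gollapudi et al. are the case $(1/\alpha,\,1)$. A graph is *navigable* if for all $v\neq a$, some out-neighbor of $v$ is strictly closer to $a$. Without navigability, greedy search has no finite approximation factor from arbitrary start nodes.

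We use the degree bound of Indyk & Xu in the following form.

**Lemma 2.2** (Degree bound). *In any scan order, Prune without its cap keeps at most $(8\alpha)^\Delta H$ candidates. So the cap has no effect when $R\ge(8\alpha)^\Delta H$.*

*Proof.* Kept points at distance in $[\rho,2\rho)$ from $v$ are more than $\rho/\alpha$ apart. Apply packing to each of the $H$ ranges. ∎

## 3. Overview of Proof

There are three obstacles. Later pruning may delete an edge that the graph needs. A fixed-width search explores only a small neighborhood, although the new point needs edges at every scale. Finally, known convergence bounds count the steps to a good approximation, whereas Build runs each search to termination. We treat these in turn and defer the proofs to Appendices A and B.

Write $P_i=\{p_1,\dots,p_i\}$.

**Definition 3.1** (Greedy orders). For $\kappa\ge1$, the order is *$\kappa$-greedy* if there are radii $\infty=r_1>r_2\ge\dots\ge r_n>0$ such that for all $i\ge2$,
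$$D(p_i,P_{i-1})\ge r_i,\qquad D(a,P_{i-1})\le\kappa r_i\quad\text{for all }a\in P.$$
We write $r_x$ for the radius of a point $x$.

A *farthest-first* order always chooses a point farthest from those already chosen. With $r_i=D(p_i,P_{i-1})$, it is $\kappa$-greedy for every $\kappa\ge1$.

**Definition 3.2** (Protected pairs). A pair $(v,x)$ of distinct points is *protected* if $D(v,x)<\alpha r_x$. Pruning is *safe* if Prune$(v,\mathcal C)$ keeps every $x\in\mathcal C$ for which $(v,x)$ is protected. A graph is *$\gamma$-complete* if it has the edge $v\to x$ for all distinct nodes with $D(v,x)\le\gamma r_x$.

**Oldest-first pruning is safe** whenever the cap has no effect. Indeed, any $t$ scanned before $x$ is older than $x$, so $\alpha D(t,x)\ge\alpha r_x>D(v,x)$. A protected edge thus survives any number of prunes, although Prune never looks at the radii. These edges suffice for reachability.

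**Lemma 3.3** (Complete graphs are reachable). *For a $\kappa$-greedy order and $\gamma>2\kappa$, every $\gamma$-complete graph on $P_i$ is $(\gamma/\kappa-1)$-reachable.*

### 3.1. Convergence of Beam Search

One lemma serves both the construction and the queries. For a $(\mu,\nu)$-reachable graph, let
$$c=\frac{1+\mu}{1-\mu}\ \text{ in any metric},\qquad\text{or}\qquad c=\frac{\nu}{1-\mu}\ \text{ in }\ell_2.\tag{1}$$

**Lemma 3.4** (Guarantee of beam search). *Run BeamSearch on a $(\mu,\nu)$-reachable graph over a subset of $P$, from any start. Let $a$ be a node that is unexpanded after $m\ge1$ steps.*

1. *If the search continues, the next expanded node $x$ satisfies $D(x,q)\le cD(a,q)+\mu^m d_{\max}$.*
2. *If the search terminates, the list has $L$ nodes. These and at least one further node lie within $cD(a,q)$ of $q$.*

The proof follows a chain of witnesses, as do Gollapudi et al. and Agrawal & Shiragur. Their semidefinite program is replaced by Ptolemy's inequality, which handles $\nu>1$ with no extra work. See Hetland (2015) for an earlier use of that inequality in similarity search.

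**Corollary 3.5** (Pointwise guarantee). *On a $(\mu,\nu)$-reachable graph over $P$, let $L\ge k$ and $0<\epsilon\le1$. After $k+\lceil\log_{1/\mu}((c+2)\delta/\epsilon)\rceil$ steps, or at termination if that is earlier, $D(b_j,q)\le(c+\epsilon)D(a_j,q)$ for all $j\le k$.*

### 3.2. Correctness and Cost of the Construction

When $p$ is inserted, the older points are at least $r_p$ apart. No cluster of near-duplicates can fill the beam close to $p$, so the search expands everything within a large multiple of $r_p$. This supplies the short edges.

Long edges are inherited from the list of a nearby coarser point. Each inheritance loses a little range, and the losses could accumulate over generations. We prevent this by requiring coarser points to reach slightly farther, with a surplus that pays for all later inheritances.

**Theorem 3.6** (Construction theorem). *Let the order be $\kappa$-greedy, let $0<\eta\le1$, and suppose $\beta:=(\alpha-\eta)/\kappa-1>1$. Put $c=\frac{\beta+1}{\beta-1}$. If pruning is safe and $L\ge(24\alpha\kappa c/\eta)^\Delta$, then after every insertion the graph is $(\alpha-\eta)$-complete, and hence $\beta$-reachable.*

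We bound the cost by amortization. After logarithmically many steps, the search for $p$ stays within a constant multiple of the distance from $p$ to its $L$th nearest predecessor. Each node lies in that region for only a few points $p$.

**Lemma 3.7** (Construction cost). *In the setting of Theorem 3.6, let $m_0=1+\lceil\log_\beta\delta\rceil$. All searches together take at most*
$$T=n\big(m_0+L+(8c+8)^\Delta HL\big)$$
*steps, and Build makes $O(R^2T+nR^3)$ distance evaluations.*

The order needs no auxiliary data structure. Fix $\kappa>1$ and any $p_1$, and set $\tau_j=\kappa^{-j}\max_{a\in P}D(p_1,a)$. In round $j=1,2,\dots$, try to insert each remaining point $p$. Abandon the attempt if the search visits a node at distance less than $\tau_j$ from $p$. Otherwise complete the insertion and set $r_p=\tau_j$.

**Lemma 3.8** (Self-ordering). *Take the parameters of Theorem 3.6, oldest-first pruning, and $R\ge(8\alpha)^\Delta H$. The procedure above inserts all points, in a $\kappa$-greedy order, within $1+\lceil\log_\kappa\delta\rceil$ rounds. Each abandoned search takes at most $m_0+(4c+4)^\Delta$ steps.*

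Theorem 1.1 follows from these statements. Theorem 1.2 follows because a single nearest-first prune of a highly reachable graph loses very little.

### 3.3. Keeping the Nearest-First Code

Every scan order is safe if each point is well separated from younger points as well as older ones. One extra coordinate arranges this, much as in the hyperbolic cone of Bonk & Schramm (2000).

Given a farthest-first order, put $\tau_j=2^{-j}r_2$, $S_0=\{p_1\}$, and $S_j=\{x:r_x\ge\tau_j\}$ for $1\le j\le H$. Then $S_H=P$. Define
$$\widehat P=\{(x,2\tau_j):0\le j\le H,\ x\in S_j\},\qquad \widehat D\big((x,h),(y,h')\big)=\sqrt{D(x,y)^2+(h-h')^2}.$$

**Corollary 3.9** (Lifted input). *Fix $\alpha\ge12$. Run Build on $\widehat P$ in order of increasing $j$, with nearest-first pruning, $L\ge C^\Delta$ and $R\ge C^\Delta H$ for a suitable $C=C(\alpha)$. For distinct $v,x\in P$, draw $v\to x$ if the lowest copy of $v$ points to a copy of $x$. The resulting graph on $P$ is $\frac{\alpha-5}{2}$-reachable. For the least such $L$ and $R$, Build makes $2^{O(\Delta)}nH^4$ distance evaluations.*

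## 4. Hard Instances

The proofs for this section are in Appendix C. First, the reachability parameter in Theorem 1.1 is sharp, and so is the condition $\alpha>2$.

**Proposition 4.1** (Tightness). *For every $\alpha>1$ and $\beta>\max\{1,\alpha-1\}$, there is a dataset with a farthest-first order on which oldest-first Build, with any $L,R\ge n$, outputs a graph that is not $\beta$-reachable.*

Next, both changes of order are needed.

**Proposition 4.2** (Random insertion). *For every $\alpha>1$ and $n\ge3$, there are $n$ points in the plane on which Build, with a uniformly random insertion order, outputs a non-navigable graph with probability at least $1-2/n$. This holds for all $L$, $R$ and scan orders.*

**Proposition 4.3** (Nearest-first pruning). *For every $\alpha>1$ there is a constant $C$ and, for infinitely many $n$, a set of $n$ points in $\mathbb R^3$ with $\delta=O(n^2)$ and a start node $s$ such that the following holds. For every $L$ and every $R$ with $C\log n\le R\le n/C$, farthest-first insertion with nearest-first pruning gives a non-navigable graph. Greedy search from $s$ for a certain data point never leaves $s$.*

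The cause of Proposition 4.3 is drift. One overflow replaces an edge by a slightly shorter edge to a nearby point, the next overflow replaces that edge, and so on. Each replacement is justified when it is made, but together they carry the edge to the opposite side of the dataset. These lower bounds concern reachability and greedy search, and they do not rule out success with a wider query beam.

Finally, exact sortedness is too expensive for a fast construction. This is why Definition 2.1 allows $\nu>1$.

**Proposition 4.4** (Exact sortedness). *Let $\alpha>1$. Suppose a deterministic algorithm accesses the metric only through distance evaluations and always outputs a sorted $\alpha$-reachable graph. For every even $n$, there is a dataset with $\Delta=O(1)$ and $\delta=O(n)$ on which its evaluations and output edges together number at least $n^2/4$.*

## 5. Conclusion

The right pruning order depends on how often a list is pruned. Sorting by distance improves a single prune, while sorting by age preserves the essential edges through arbitrarily many. With farthest-first insertion, DiskANN's insertion routine builds a reachable graph at near-linear cost on data of bounded doubling dimension and polynomial aspect ratio.

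The construction is sequential and needs the dataset in advance. Its worst-case parameters are much larger than practical settings, and we have not evaluated it experimentally. Guarantees for adversarial arrival orders, and for candidate sets containing only expanded nodes, are natural next questions.

## A. Reachability and Beam Search

### A.1. Proof for Lemma 3.3

Let $\beta=\gamma/\kappa-1>1$. Take distinct $v,a\in P_i$ and put $\rho=D(v,a)/\beta$. Let $t$ be the oldest point with $D(t,a)\le\rho$. It is no younger than $a$, so $t\in P_i$. Also $t\ne v$, since $\beta>1$.

If $t=p_1$, then $r_t=\infty$ and the edge $v\to t$ exists. Otherwise, every point older than $t$ is farther than $\rho$ from $a$, so Definition 3.1 gives $\rho<\kappa r_t$. Hence
$$D(v,t)\le(\beta+1)\rho=\gamma\rho/\kappa<\gamma r_t,$$
and again the edge exists. ∎

### A.2. Proof for Lemma 3.4

Let $t$ be a witness for $(v,a)$. In any metric,
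$$D(t,q)\le\mu D(v,a)+D(a,q)\le\mu D(v,q)+(1+\mu)D(a,q).$$
In Euclidean space, Ptolemy's inequality states that
$$D(v,a)\,D(t,q)\le D(t,a)\,D(v,q)+D(v,t)\,D(a,q),$$
which gives $D(t,q)\le\mu D(v,q)+\nu D(a,q)$. With either choice in (1), we have $D(t,q)\le\mu D(v,q)+(1-\mu)cD(a,q)$. So the *excess* $f(x)=\max\{0,\,D(x,q)-cD(a,q)\}$ satisfies $f(t)\le\mu f(v)$.

Start at any expanded node $v$ and follow witnesses toward $a$. Distances to $a$ strictly decrease, so the chain reaches $a$, which is unexpanded. The first unexpanded node of the chain is visited, because its predecessor is expanded. Therefore:

$$\text{for every expanded }v,\text{ some visited unexpanded }t\text{ has }f(t)\le\mu f(v).\tag{2}$$

For part 1, note that each step expands the closest visited unexpanded node. By (2), the excess of successive expanded nodes shrinks by a factor $\mu$ while $a$ is unexpanded. Since $c\ge1$, the start node $s$ has excess at most $D(s,a)\le d_{\max}$.

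For part 2, a visited unexpanded node exists by (2). The search has terminated, so every such node is outside the list. The list thus has $L$ nodes, all expanded. Apply (2) to its farthest node $v$. The resulting $t$ is outside the list, so $f(v)\le f(t)\le\mu f(v)$. Hence $f(v)=f(t)=0$. ∎

### A.3. Proof for Corollary 3.5

Fix $j\le k$. If $a_1,\dots,a_j$ have all been expanded, then $D(b_j,q)=D(a_j,q)$. Otherwise let $a$ be an unexpanded one, so that $D(a,q)\le D(a_j,q)$. If the search has terminated, Lemma 3.4(2) gives the claim.

If it has not, Lemma 3.4(1) shows that each of the last $k$ expanded nodes $x$ satisfies
$$D(x,q)\le cD(a,q)+e,\qquad e=\frac{\epsilon\, d_{\min}}{c+2}.$$
Since $x\ne a$, we have $d_{\min}\le D(x,a)\le(c+1)D(a,q)+e$. As $\epsilon\le1$, this forces $D(a,q)\ge d_{\min}/(c+2)$, so $e\le\epsilon D(a,q)$. Thus $k$ visited nodes lie within $(c+\epsilon)D(a_j,q)$ of $q$. ∎

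## B. Analysis of the Construction

### B.1. Proof for Theorem 3.6

Set $\gamma=\alpha-\eta$, $\theta=\eta/(3\kappa)$ and $K=2\alpha/\theta=6\alpha\kappa/\eta$. Note that $K\ge\max\{\alpha,2\kappa\}$. Call a pair $(v,x)$ of distinct points *required* if
$$D(v,x)\le\gamma r_x+2\kappa\min\{r_v,\theta r_x\}.\tag{3}$$
Since $\gamma+2\kappa\theta<\alpha$, every required pair is protected.

We prove by induction on $i$ that, after inserting $p_i$, every required pair in $P_i$ is an edge. This implies $\gamma$-completeness, and Lemma 3.3 then gives $\beta$-reachability. The case $i=1$ is vacuous.

Let $p=p_i$ and $r=r_i$. Existing required edges are protected, so they survive the insertion. It remains to consider pairs involving $p$.

**The search expands every older point within $Kr$ of $p$.** By induction, the graph on $P_{i-1}$ is $\beta$-reachable. If such a point were unexpanded at termination, Lemma 3.4(2) would place $L+1$ older points in $B(p,cKr)$. But older points are at least $r$ apart, so packing allows at most $(4cK)^\Delta\le L$ of them.

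**Edges leaving $p$.** Let $(p,x)$ be required, with $x\in P_{i-1}$. By safety, it suffices to show that $x\in\mathcal V$.

If $\theta r_x<2r$, then $D(p,x)<\alpha r_x<Kr$, so $x$ is expanded.

Suppose instead that $\theta r_x\ge2r$. Let $j$ be the first index with $r_j<2r$, so that $2\le j\le i$. Definition 3.1 gives a point $u\in P_{j-1}$ with
$$D(p,u)\le\kappa r_j<2\kappa r,\qquad r_u\ge2r.$$
Since $2\kappa\le K$, the node $u$ is expanded. If $u=x$, we are done. Otherwise, (3) for $(p,x)$ gives
$$D(u,x)\le D(p,x)+2\kappa r\le\gamma r_x+4\kappa r\le\gamma r_x+2\kappa\min\{r_u,\theta r_x\}.$$
So $(u,x)$ is required, and by induction it is an edge. Expanding $u$ therefore visits $x$.

**Edges entering $p$.** Let $(v,p)$ be required, with $v\in P_{i-1}$. Then $D(v,p)<\alpha r\le Kr$, so $v\in\mathcal V$. Since $r\le r_v$, the pair $(p,v)$ is protected, and hence $v\in N(p)$. Step 3 of Build adds the edge $v\to p$. This edge is protected, so it survives any overflow prune. ∎

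### B.2. Proof for Lemma 3.7

A search on at most $L$ nodes takes at most $L$ steps. For every other inserted point $p$, let $\rho_p\ge d_{\min}$ be the distance to its $L$th nearest predecessor.

While the search for $p$ continues, one of its $L$ nearest predecessors is unexpanded. Otherwise those points would form the list, and the search would stop. By Lemma 3.4(1), each node $x$ expanded after step $m_0$ satisfies
$$D(x,p)\le c\rho_p+d_{\min}\le(c+1)\rho_p.\tag{4}$$

Fix $x$ and a range $[\rho,2\rho)$. The points $p$ that satisfy (4) and have $\rho_p$ in this range lie in $P\cap B(x,2(c+1)\rho)$. This set splits into at most $(8c+8)^\Delta$ parts of diameter less than $\rho$. No part contains $L+1$ such points, since the youngest would have $L$ predecessors at distance less than $\rho\le\rho_p$.

Summing over the $H$ ranges and the $n$ choices of $x$ gives the bound $T$.

Each step visits at most $R$ new nodes. Each visited node costs $O(R)$ evaluations in the search and the following prune. Each insertion also causes at most $R$ overflow prunes, costing $O(R^2)$ each. ∎

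### B.3. Proof for Lemma 3.8

We show inductively that the inserted sequence satisfies Definition 3.1 at all indices reached so far, and that after round $j$ every point is within $\tau_j$ of an inserted point. The latter holds for $j=0$. The proofs of Lemma 3.3 and Theorem 3.6 for $P_i$ use Definition 3.1 only at indices up to $i$. So the current graph is always $\beta$-reachable.

Consider an attempt to insert $p$ in round $j$. The inserted points are at least $\tau_j$ apart. Suppose that one of them, $a$, has $D(a,p)<\tau_j$. The ball $B(p,c\tau_j)$ contains at most $(4c)^\Delta\le L$ inserted points. By Lemma 3.4(2), the search cannot terminate without expanding $a$.

Thus the attempt is abandoned exactly when such an $a$ exists. A completed insertion is at distance at least $\tau_j$ from all earlier points. Moreover, all of $P$ is within $\tau_{j-1}=\kappa\tau_j$ of those points. This proves both inductive claims. Once $\tau_j\le d_{\min}$, no attempt is abandoned, which bounds the number of rounds.

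In an abandoned search, $a$ is never expanded and $d_{\min}<\tau_j$. By Lemma 3.4(1), all expansions after step $m_0$ lie in $B(p,(c+1)\tau_j)$. That ball contains at most $(4c+4)^\Delta$ inserted points. ∎

### B.4. Proof for Theorem 1.1

Take $\eta=\min\{1,(\alpha-1-\beta)/2\}$ and $\kappa=(\alpha-\eta)/(\beta+1)>1$. Let $c=\frac{\beta+1}{\beta-1}$ and $C=24\alpha\kappa c/\eta$, so that $C\ge8\alpha$.

By Lemma 2.2 the cap has no effect, so oldest-first pruning is safe. Theorem 3.6 now applies to every $\kappa$-greedy order, including a farthest-first one. For the least $L$ and $R$, Lemma 3.7 gives $T=2^{O(\Delta)}nH$ and $2^{O(\Delta)}nH^3$ evaluations.

By Lemma 3.8, self-ordering adds $O(nH)$ abandoned searches. Each costs $2^{O(\Delta)}H^2$ evaluations. ∎

### B.5. Proof for Theorem 1.2

Let $\lambda=1-1/\alpha$, $\sigma=\epsilon\lambda^2/20$ and $\alpha_0=2/\sigma+3$. Run the self-ordering construction with parameter $\alpha_0$ and
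$$\kappa=2,\qquad\eta=1,\qquad L=\lceil(96\alpha_0)^\Delta\rceil,\qquad R=\lceil(8\alpha_0)^\Delta H\rceil.$$
Theorem 3.6 applies with $\beta=1/\sigma\ge20$, for which $\frac{\beta+1}{\beta-1}\le2$. The cost follows from Lemmas 3.7 and 3.8. The final prune adds $O(nR^2)$ evaluations, and Lemma 2.2 bounds the final degree.

Fix $v\ne a$. Before the final prune, $v$ has an out-neighbor $x$ with $D(x,a)\le\sigma D(v,a)$, so $D(v,x)\le(1+\sigma)D(v,a)$. The nearest-first prune keeps some $t$, possibly $x$, with $D(v,t)\le D(v,x)$ and $D(t,x)\le D(v,x)/\alpha$. Hence
$$D(v,t)\le(1+\sigma)D(v,a),\qquad D(t,a)\le(1/\alpha+2\sigma)D(v,a).$$
The final graph is therefore $(\mu,\nu)$-reachable with $\mu=1/\alpha+2\sigma$ and $\nu=1+\sigma$.

Since $1-\mu=\lambda-2\sigma\ge0.9\lambda$,
$$\frac{1+\mu}{1-\mu}-\frac{\alpha+1}{\alpha-1}=\frac{4\sigma}{\lambda(\lambda-2\sigma)}\le\frac\epsilon2,\qquad \frac{\nu}{1-\mu}-\frac{\alpha}{\alpha-1}\le\frac{3\sigma}{\lambda(\lambda-2\sigma)}\le\frac\epsilon2.$$
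Apply Corollary 3.5 with $\epsilon/2$. ∎

### B.6. Proof for Corollary 3.9

The points of $S_j$ are at least $\tau_j$ apart, and every point of $P$ is within $\tau_j$ of $S_j$. The set $\widehat P\subseteq P\times\mathbb R$ has at most $n(H+1)$ points, doubling dimension $O(\Delta)$, and aspect ratio at most $6\delta$.

Give radius $\tau_j$ to the copies at level $j\ge1$. Every copy at level $j$ or later is within $\sqrt5\,\tau_{j-1}<5\tau_j$ of a copy at level $j-1$. So the order is $5$-greedy.

A copy at level $j$ is at distance at least $\tau_j$ from *every* other lifted point. For $j\ge1$, it therefore cannot be discarded from the list of a node at distance less than $\alpha\tau_j$. The level-zero point is never discarded either, because all lifted points lie within $\sqrt5\,\tau_0<\alpha\tau_0$ of it.

For large enough $C$ the cap has no effect, so pruning is safe. Theorem 3.6 with $\eta=1$ makes the lifted graph $(\alpha-1)$-complete, and Lemma 3.7 gives the cost.

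Let $\beta'=(\alpha-5)/2$. Take $v\ne a$ in $P$ and put $\rho=D(v,a)/\beta'$. Let $j$ be the least index with $\tau_j\le\rho$, or $j=H$ if there is none. Some $t\in S_j$ has $D(t,a)\le\rho$, and $t\ne v$.

If $j=0$, completeness gives an edge from the lowest copy of $v$ to the first lifted point, which is a copy of $t$. Otherwise $\rho<2\tau_j$. The distance from the lowest copy of $v$ to $(t,2\tau_j)$ is then at most
$$(\beta'+1)\rho+2\tau_j\le(2\beta'+4)\tau_j=(\alpha-1)\tau_j.$$
In both cases the projected graph has the edge $v\to t$. ∎

## C. Tight Examples

### C.1. Proof for Proposition 4.1

Let $\theta=1/\alpha$ and $g_i=\theta+\dots+\theta^i$, so that $\alpha g_{i+1}=1+g_i$ and $g_i\to1/(\alpha-1)$. Choose $m\ge1$ as follows.

- If $\alpha<2$, take the least $m$ with $g_{m+1}\ge1$.
- If $\alpha\ge2$, take any $m$ with $g_{m+1}>1/\beta$.

Put $h=\min\{g_{m+1},1\}$. In both cases $g_m<1$, $\theta\le h\le2\theta$, and $h>1/\beta$.

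Take the shortest-path metric on $\{a,v,w,y,x_1,\dots,x_m\}$ generated by
$$D(a,v)=1,\quad D(v,w)=\theta,\quad D(a,y)=h,\quad D(a,x_i)=g_i,\quad D(y,x_i)=g_{i+1}.$$
Each listed edge is a shortest path, since $h\le g_i+g_{i+1}$ and $g_i<g_{i+1}\le g_i+h$. Also $D(x_i,x_j)=g_i+g_j$ for $i\ne j$.

The order $y,w,x_m,\dots,x_1,v,a$ is farthest-first. The point $w$ is farthest from $y$. When $x_i$ is chosen, it is at distance $g_{i+1}$ from the earlier points, and no remaining point is farther. Finally, $v$ and $a$ are both at distance $\theta$ from the other points.

When $v$ is inserted, it keeps $y$. This discards every $x_i$, since $\alpha D(y,x_i)=1+g_i=D(v,x_i)$.

When $a$ is inserted, $w$ is visited through the edge $y\to w$, which persists because no list overflows. The point $a$ keeps $y$ and $w$. It cannot keep $v$, since $\alpha D(w,v)=D(a,v)$.

Hence $N(v)\subseteq\{y,w\}$ at the end. Both points are at distance at least $h>D(v,a)/\beta$ from $a$. ∎

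### C.2. Proof for Proposition 4.2

Place $n-1$ points on an arc of the unit circle of diameter at most $1/\alpha$, and let $a$ be the center. With probability $1-2/n$, at least two points precede $a$.

When $a$ is inserted, its first kept candidate discards all the others. So only one predecessor ever receives an edge to $a$. Any other predecessor $v$ has all its out-neighbors on the arc, at distance exactly $D(v,a)$ from $a$. ∎

### C.3. Proof for Proposition 4.3

**The points.** Let $m=\lceil4\pi\alpha\rceil$, let $M$ be large in terms of $\alpha$, and put $\zeta=m^{-6}M^{-2}$. The start node $s$ is the origin.

Place $mM$ *base points* on the unit circle of the horizontal plane, at angles $\pi\ell/(mM)$ for $0\le\ell<mM$. They are at least $2/(mM)$ apart. Divide them into $m$ consecutive blocks of size $M$. Give each base point $b$ of block $i$ a *twin*
$$b^*=(1-i\zeta)\,b+m(m+1-i)\zeta\,(0,0,1).$$
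Let $Z_i$ consist of block $i$ and its twins. Then $n=2mM+1$, $\Delta=O(1)$ and $\delta=O(n^2)$. Choose $C$ so that the stated range of $R$ ensures $(8\alpha)^\Delta H\le R<M$.

For block $i$, put
$$e_i=\|b^*-b\|^2=\big(i^2+m^2(m+1-i)^2\big)\zeta^2\le\frac{2\zeta}{(mM)^2}.$$
This quantity strictly decreases with $i$. For any other base point $b'$,
$$\|b^*\|^2=1-2i\zeta+e_i<1,\qquad\|b^*-b'\|^2=(1-i\zeta)\|b-b'\|^2+e_i<\|b-b'\|^2.\tag{5}$$
The norms of the twins also strictly decrease with $i$.

**The order.** Suppose only $s$ and some of the base points have been inserted. By (5), a twin whose base is uninserted is closer to the inserted set than its base is. A twin whose base is inserted is within $\sqrt{e_i}$ of that set, far less than the spacing of the base points.

So all base points are inserted before any twin. The twins then follow in blocks $1,2,\dots,m$, because $e_i$ decreases.

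**The list of $s$.** Every point other than $s$ has norm in $(1/\alpha,1]$, so no candidate can discard $s$. Since $s$ is always visited and the cap has no effect, every inserted point keeps $s$ and is added to $N(s)$.

For $i\ge2$, the $M>R$ twins of block $i$ cause at least one overflow of $N(s)$. In that prune, a twin $t\in Z_i$ is nearest to $s$ and is kept first. For every $x\in Z_{i-1}$ and large $M$,
$$\alpha\|t-x\|\le\alpha\Big(\frac{2\pi}{m}+2\sqrt{e_1}\Big)\le\frac34\le\|x\|.$$
So all points of $Z_{i-1}$ are removed from $N(s)$. They never return, since a point enters $N(s)$ only at its own insertion.

At the end, $N(s)\subseteq Z_m$. Every point of $Z_m$ has negative inner product with the base point $a=(1,0,0)$, and is therefore farther from $a$ than $s$ is. ∎

### C.4. Proof for Proposition 4.4

Take two groups $A$ and $B$, each of $n/2$ points spaced $1/n$ apart on a line. Set all distances between the groups to $1$. Suppose that for some $v\in A$ and $a\in B$, the algorithm neither evaluates $D(v,a)$ nor outputs the edge $v\to a$.

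Lower $D(v,a)$ to $1-\frac1{2n}$. This is still a metric, and the algorithm's output is unchanged. A witness in $A$ would violate $D(t,a)\le D(v,a)/\alpha$. A witness in $B\setminus\{a\}$ would violate $D(v,t)\le D(v,a)$. So the output is not sorted $\alpha$-reachable, a contradiction.

Each of the $n^2/4$ pairs must therefore be evaluated or joined by an edge. ∎
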